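# The Price of Covertness in Secret Key Generation over Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several transmitters each generate a secret key with a silent receiver over a finite multiple access channel. We study how much key rate per channel use is lost when the warden's observation must also look i.i.d. with a prescribed distribution. For more capable channels we determine the covert capacity region. It is the wiretap secret key inner bound of Zhang, Zhou and Zhang, with time sharing, restricted to independent inputs that induce the prescribed distribution. We then show how far that inner bound can be improved without covertness. For less noisy channels, when the prescribed distribution comes from independent inputs of full support, covertness at worst squares each key rate, up to a constant depending on those inputs. Degraded binary-input channels show that the exponent two is optimal. For more capable channels there is no such guarantee: a two-user channel over $\mathbb F_q$ has sum key capacity exactly $\frac14\log q$, yet it yields no covert key bit for any prescribed distribution. Such a total loss also occurs on a nonempty open set of binary-input channels.

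## I. Introduction

In secret key generation [1], [2], legitimate parties use a noisy channel and public discussion to agree on keys that an eavesdropper cannot learn. Covert secret key (CSK) generation [3] also requires that a warden cannot tell whether the protocol is running.

Zhang, Zhou and Zhang [4] posed this problem for a multiple access channel (MAC) whose receiver never speaks. They bounded the CSK region at the scale $\sqrt n$, assuming that the warden's innocent distribution is not a linear combination of his other output distributions. They also bounded the wiretap secret key (WSK) region, for which covertness is not required, and compared the two results to assess the impact of covertness.

Under that assumption, covertness acts by forcing sparse inputs. Without it, dense inputs may imitate the innocent distribution, and positive covert rates become possible [5]. This case is set aside as trivial in [4]. For one transmitter it is indeed well understood: Hou and Kramer [6] showed that making the eavesdropper's output look i.i.d. costs no secrecy capacity if the target distribution is chosen suitably. We show that this fails with two transmitters, and we quantify the failure.

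The WSK inner bound of [4] has the form of the standard inner bound for the multiple access wiretap channel [7]–[10]. Ekrem and Ulukus [8] gave a multi-letter outer bound for weak eavesdroppers, and Gohari and Kramer [11] gave dependence balance bounds. He and Yener [12] showed that structured codes outperform Gaussian random codes on Gaussian channels.

The converses closest to ours are the MAC resolvability converse of Frey, Bjelaković and Stańczak [13] and the positive-rate covert capacity theorem of ZivariFard and Wang [14]. The former has no decoder. The latter treats communication with deterministic encoders and no message secrecy. Here the keys must be secret, the encoders are randomized, and the transmitters may interact publicly.

### A. Main Contributions

Our first result is the exact positive-rate CSK region of every more capable MAC, for any number of transmitters (Theorem 1). On these channels, covert protocols cannot improve on the time-shared WSK inner bound of [4]. A protocol can exceed it by $b$ key bits only at a cost of about $b$ bits of divergence at the warden.

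Our second result concerns less noisy channels, which include degraded ones (Theorem 2). Without covertness, each constraint of the inner bound at a full-support input can be improved to at most a constant times its square root. An example attains this order.

Our third result is a more capable channel whose inner bound is the origin and whose WSK region is $\{R_1+R_2\le\frac14\log q\}$ (Theorem 3). Relative to the output of uniform inputs, each key bit costs exactly one bit of divergence. Positive WSK rates without any covert key persist on an open set of channels (Corollary 4).

### B. Organization of the Paper

Section II defines the model and Section III states the results. Sections IV and V prove Theorem 1. Sections VI and VII prove Theorems 2 and 3, and Section VIII concludes. The appendices prove the supporting lemmas and the corollary.

## II. Problem Formulation

### Notation

Channel alphabets are finite, logarithms are natural, and $H_b$ is the binary entropy. Boldface letters denote sequences of length $n$, and $P^{\rm U}$ denotes a uniform distribution.

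The transmitters form the set $\mathcal U=[k]$. For $T\subseteq\mathcal U$, write $X_T=(X_i)_{i\in T}$ and $X=X_{\mathcal U}$. Also write $R(T)=\sum_{i\in T}R_i$ and $M(T)=\prod_{i\in T}M_i$. Rate tuples are nonnegative.

### A. Covert Secret Key Generation

The transmitters reach the receiver Charlie through a memoryless channel $W_Y(y|x)$ and the warden Willie through $W_Z(z|x)$. When $k=2$ they are called Alice and Bob.

**Definition 1.** In a *protocol*, every party has independent local randomness. The transmitters send finitely many public messages, in a fixed order and from fixed finite alphabets, interleaved with $n$ channel uses. The transcript is denoted by $F$.

- Each public message and channel input of transmitter $i$ is a function of its randomness and the earlier public messages.
- Transmitter $i$ computes a key $K_i\in[M_i]$ from its randomness and $F$.
- Charlie sends nothing. He computes $\hat K_{\mathcal U}$ from $\mathbf Y$, $F$ and his randomness.

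The protocols of [4] are a special case. Those constructed below can be put in that format by cutting the public strings into pieces and padding them with uniform bits.

Each event $\{F=f\}$ is a product event in the local randomness, and there is no feedback. Hence:

- **(P1)** Given $F$, the pairs $(K_i,\mathbf X_i)$, $i\in\mathcal U$, are independent.
- **(P2)** Given $(K_{\mathcal U},F,\mathbf X)$, the outputs are generated memorylessly from $\mathbf X$.

### B. Performance Metric

Fix a distribution $Q_0$ on $\mathcal Z$. Following [4], an $(n,M_{\mathcal U},\varepsilon,\delta,\tau)$ protocol satisfies

$$\Pr\{\hat K_{\mathcal U}\ne K_{\mathcal U}\}\le\varepsilon,\qquad D(P_{K_{\mathcal U}F\mathbf Z}\|P^{\rm U}_{K_{\mathcal U}}P^{\rm U}_FP_{\mathbf Z})\le\delta,\qquad D(P_{\mathbf Z}\|Q_0^n)\le\tau. \tag{1}$$

We always take $\varepsilon\le1/2$. These criteria depend only on the two marginal channels.

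**Definition 2.** Consider the tuples $R$ for which some sequence of protocols has $\varepsilon_n,\delta_n\to0$ and $\liminf_n\frac1n\log M_{in}\ge R_i$ for all $i$. Their closure is $C_{\rm wsk}$. Adding the requirement $\tau_n\to0$ gives $C_{\rm cov}(Q_0)$. Adding instead $\limsup_n\tau_n/n\le\theta$ gives $C_{\rm cov}(Q_0,\theta)$.

Let $\Pi$ be the set of product input distributions, and let $\Pi(Q_0)=\{p\in\Pi:pW_Z=Q_0\}$.

**Remark 1.** In [4], $Q_0$ is the output of innocent symbols. Any $Q_0=pW_Z$ with $p\in\Pi$ can be put in that form. Give transmitter $i$ an idle symbol that the channel treats as a random letter drawn from $p_i$. The transmitter can simulate this symbol locally, so no operational quantity changes.

For an arbitrary joint input distribution $P$, define

$$\psi(P)=I(X;Y)-I(X;Z).$$

The channel is *more capable* if $\psi\ge0$, and *less noisy* if $\psi$ is concave [15], [16]. Degraded channels are less noisy. Less noisy channels are more capable, because $\psi$ vanishes at point masses.

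## III. Results and Discussions

### A. Covert Secret Key Generation

For $p\in\Pi$ and nonempty $T\subseteq\mathcal U$, define

$$\phi_T(p)=I(X_T;Y|X_{T^c})-I(X_T;Z).$$

The WSK inner bound of [4, Corollary 2] consists of the constraints $R(T)\le\phi_T(p)$.

**Theorem 1.** *Let the channel be more capable.*

*(i) For every $Q_0$ and every $(n,M_{\mathcal U},\varepsilon,\delta,\tau)$ protocol, there is a random element $\mathsf p$ of $\Pi$ such that, for all nonempty $T$,*

$$(1-\varepsilon)\log M(T)\le n\,\mathbb E\,\phi_T(\mathsf p)+H_b(\varepsilon)+\delta+\tau, \tag{2}$$

$$n\,\mathbb E\,D(\mathsf pW_Z\|Q_0)\le\delta+\tau. \tag{3}$$

*(ii) If $\Pi(Q_0)\neq\emptyset$, then*

$$C_{\rm cov}(Q_0)=\bigcup_{\mathsf p}\big\{R:\ R(T)\le\mathbb E\,\phi_T(\mathsf p)\ \text{ for all nonempty }T\big\}, \tag{4}$$

*where $\mathsf p$ ranges over random elements of $\Pi(Q_0)$ with at most $2^k$ values. Achievability holds with $\tau_n=0$. The converse needs only $\varepsilon_n\to0$ and $\delta_n+\tau_n=o(n)$.*

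Three comments are in order. Firstly, under the assumption of [4], $\Pi(Q_0)$ contains only the innocent input. Then (4) is the origin, in agreement with the square-root law.

Secondly, [4, Corollary 2] is stated for arbitrary joint inputs, but its proof uses independent ones, and this restriction is necessary. For the binary adder channel with constant $Z$, dependent inputs would give sum rate $\log3$, whereas (2) allows only $\frac32\log2$. Throughout, "the inner bound" refers to independent inputs.

Thirdly, positive covert rates already occur in the first numerical example of [4].

**Example 1.** In [4, Example 1], let Alice always send $1$ and let Bob send $1$ with probability $29/47$. Then $\Pr\{Z=1\}=0.33=Q_0(1)$, and $\Pr\{Y=1\}=y:=0.10+0.46\cdot29/47$. Let $V$ be a flag of small probability $\beta$ that Bob raises only when he sends $0$. Writing $d$ for the binary divergence,

$$I(V;Y)-I(V;Z)=\beta\,[d(0.10\|y)-d(0.62\|0.33)]+O(\beta^2).$$

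The two divergences are about $0.206$ and $0.175$. Lemma 5 below, which holds for every channel, therefore gives Bob a positive key rate with $\tau_n=0$. This channel violates the linear-combination assumption of [4], so the square-root outer bound there does not apply to it.

### B. Wiretap Secret Key Generation over Less Noisy Channels

**Theorem 2.** *(i) Let the channel be less noisy, and let $p\in\Pi$ satisfy $\lambda:=\min_xp(x)>0$. Every $R\in C_{\rm wsk}$ satisfies*

$$R(T)\le\frac{\phi_T(p)+\sqrt{2\phi_T(p)}}{\lambda}\qquad\text{for all nonempty }T, \tag{5}$$

*and*

$$\frac{\lambda^2}{3}\,(R_1^2,\dots,R_k^2)\in C_{\rm cov}(pW_Z). \tag{6}$$

*(ii) For $0<t\le1/4$, consider the degraded channel with $x_1,x_2,z\in\{\pm1\}$ and*

$$W_Z(z|x_1,x_2)=\frac{1+tz(x_1+x_2)}2,\qquad Y=(Z,X_2). \tag{7}$$

*Then $(t^2/20,\,0)\in C_{\rm wsk}$. For every $Q_0$, every point of $C_{\rm cov}(Q_0)$ has $R_1\le4t^4$.*

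With uniform inputs in (7), $\lambda=1/4$ for all $t$. Letting $t\to0$ shows that the exponent in (6) cannot be lowered, even if $Q_0$ may be chosen freely. The proof also shows that Alice's WSK capacity exceeds her largest rate in the inner bound by an unbounded factor.

The reason is that a single output of (7) depends on the two inputs almost separately, so Bob's signal hardly masks Alice's. After order $t^{-2}$ repetitions, Willie effectively sees their sum, and the masking is substantial. Repetition, however, is detectable.

### C. Wiretap Secret Key Generation over More Capable Channels

For a prime power $q$, define the channel $\mathcal E_q$ with inputs $X_1,X_2\in\mathbb F_q$ as follows. Each receiver draws a column of the table independently, and observes the column label together with its own entry.

| Probability | $1/4$ | $1/4$ | $1/2$ |
|---|---|---|---|
| Charlie | $X_1$ | $X_2$ | $X_1+X_2$ |
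| Willie | $(X_1,X_2)$ | nothing | $X_1+X_2$ |

Let $Q^*$ be Willie's output distribution under independent uniform inputs.

**Theorem 3.** *The channel $\mathcal E_q$ is more capable and has the following properties.*

*(i) $C_{\rm wsk}=\{R:R_1+R_2\le\frac14\log q\}$.*

*(ii) For every $Q_0$, every protocol satisfies*

$$(1-\varepsilon)\log(M_1M_2)\le H_b(\varepsilon)+\delta+\tau. \tag{8}$$

*In particular, if $\varepsilon_n,\delta_n,\tau_n\to0$, then $M_{1n}=M_{2n}=1$ for all large $n$.*

*(iii) For every $\theta\ge0$, $\ C_{\rm cov}(Q^*,\theta)=\{R:R_1+R_2\le\min\{\theta,\frac14\log q\}\}$.*

The inner bound for $\mathcal E_q$ is the origin, since $\phi_{\{1,2\}}\equiv0$ by (14) below. Part (iii) shows that the coefficient of $\tau$ in (2) is optimal.

The two rows of the table are balanced exactly, but the separation does not depend on this balance.

**Corollary 4.** *Among two-user channels with binary inputs, $|\mathcal Y|=6$ and $|\mathcal Z|=11$, there is a nonempty open set on which*

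- *$C_{\rm wsk}\supseteq\{R:R_1+R_2\le0.24\log2\}$, and*
- *(8) holds for every $Q_0$ and every protocol.*

These channels need not be more capable. The proof is in Appendix E.

## IV. Achievability Proof of Theorem 1

### A. Auxiliary Coding Scheme

All our constructions use the following block form of the known inner bound [4], [9], [10]. Appendix A gives a proof that covers the boundary cases and preserves Willie's distribution exactly.

**Lemma 5.** *Consider any channel and any $m\ge1$. Let $(V_i,X_i^m)$, $i\in\mathcal U$, be independent pairs, each consisting of a finite random variable and an input block. Put*

$$\Gamma_T=I(V_T;Y^m|V_{T^c})-I(V_T;Z^m).$$

*Suppose that $mR(T)\le\Gamma_T$ for all nonempty $T$. Then for every $\eta\in(0,1)$ there are protocols achieving $(1-\eta)R$ with $\varepsilon_n,\delta_n\to0$ and*

$$\tau_n\le\lceil n/m\rceil\,D(P_{Z^m}\|Q_0^m).$$

### B. Key Generation Scheme

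For independent inputs,

$$\phi_T(p)=\big[I(X_T;Y|X_{T^c})-I(X_T;Z|X_{T^c})\big]+I(X_T;X_{T^c}|Z). \tag{9}$$

The bracket is an average of values of $\psi$. Hence $\phi_T\ge0$ on a more capable channel.

Let $R$ belong to the set in (4) for some $\mathsf p$ taking the values $p_u$ with probabilities $w_u$. Given $\eta$, choose a large $m$ and integers $m_u\ge(1-\eta)mw_u$ that sum to $m$. Form a block of independent letters in which $m_u$ positions have distribution $p_u$, and take $V_i=X_i^m$. Then $P_{Z^m}=Q_0^m$ and

$$\Gamma_T=\sum_um_u\phi_T(p_u)\ge(1-\eta)mR(T).$$

By Lemma 5, $(1-\eta)^2R$ is achievable with $\tau_n=0$. Let $\eta\to0$. ∎

## V. Converse Proof of Theorem 1

We use two lemmas. The first is a standard telescoping identity. The second adapts the multi-letter bound of [8] to public discussion.

**Lemma 6.** *For any distribution of $\mathbf X$, let $X_{\mathcal U,j}$ be the input tuple at time $j$ and let $U_j=(Y^{j-1},Z_{j+1}^n)$. Then*

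$$I(\mathbf X;\mathbf Y)-I(\mathbf X;\mathbf Z)=\sum_{j=1}^n\mathbb E\,\psi(P_{X_{\mathcal U,j}|U_j}).$$

**Lemma 7.** *On a more capable channel, every protocol satisfies*

$$(1-\varepsilon)\log M(T)\le\Phi_T+H_b(\varepsilon)+\delta-I(F;\mathbf Z), \tag{10}$$

*where $\Phi_T=I(\mathbf X_T;\mathbf Y|\mathbf X_{T^c},F)-I(\mathbf X_T;\mathbf Z|F)$.*

The obstacle to a single-letter bound on $\Phi_T$ is that it requires a lower bound on $H(\mathbf Z|F)$. Covertness supplies one, as the output constraint does in the resolvability converse of [13].

Let $p_{j,f}$ be the input distribution at time $j$ given $F=f$. It belongs to $\Pi$ by (P1). Put $\mathsf p=p_{J,F}$, where $J$ is uniform on $[n]$ and independent of $F$. Define

$$\Delta=\sum_jH(Z_j|F)-H(\mathbf Z|F)\ge0.$$

Expanding $\mathbb E\,D(P_{\mathbf Z|F}\|Q_0^n)$ in two ways gives

$$\Delta+n\,\mathbb E\,D(\mathsf pW_Z\|Q_0)=I(F;\mathbf Z)+D(P_{\mathbf Z}\|Q_0^n). \tag{11}$$

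Since $I(F;\mathbf Z)\le\delta$, this proves (3).

By (P2), and because conditioning reduces entropy,

$$I(\mathbf X_T;\mathbf Y|\mathbf X_{T^c},F)\le\sum_jI(X_{T,j};Y_j|X_{T^c,j},F),$$

$$I(\mathbf X_T;\mathbf Z|F)\ge H(\mathbf Z|F)-\sum_jH(Z_j|X_{T,j},F)=\sum_jI(X_{T,j};Z_j|F)-\Delta.$$

Thus $\Phi_T\le n\,\mathbb E\,\phi_T(\mathsf p)+\Delta$. By (11), $\Delta\le I(F;\mathbf Z)+\tau$. Substituting in (10) proves (2).

Now let $R$ be achieved with $\varepsilon_n\to0$ and $\delta_n+\tau_n=o(n)$. Since $\Pi$ is compact, the distributions of the corresponding $\mathsf p_n$ converge weakly to some $\nu$ along a subsequence. By (3) and Pinsker's inequality, $\nu$ is supported on $\Pi(Q_0)$. By (2) and continuity, $R(T)\le\int\phi_T\,d\nu$ for every $T$.

The vector $(\int\phi_T\,d\nu)_T$ lies in the convex hull of the compact set $\{(\phi_T(p))_T:p\in\Pi(Q_0)\}\subset\mathbb R^{2^k-1}$. By Carathéodory's theorem, it is a mixture of at most $2^k$ points of that set. The hull is compact, so the right side of (4) is closed. ∎

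## VI. Proof of Theorem 2

### A. The Square-Root Bound

The key step bounds the dependence that Willie's observation can create between two independent codewords of any length.

**Lemma 8.** *Let $W(z|a,b)$ be a channel. Suppose that $\iota=I(A;B|Z)$ under a product input distribution $p$ with $\lambda=\min p>0$. Then all independent input sequences $\mathbf A,\mathbf B$ of length $n$ satisfy*

$$I(\mathbf A;\mathbf B|\mathbf Z)\le n\,\frac{\iota+\sqrt{2\iota}}\lambda.$$

Fix $T$, and write $A=X_T$ and $B=X_{T^c}$. By (9), $\phi_T(p)=\alpha+\iota$, where

$$\alpha=\sum_bp_B(b)\,\psi(p_A\times1_b)\ge0$$

and $1_b$ is the point mass at $b$. By (P1), the same decomposition holds for a protocol:

$$\Phi_T=\big[I(\mathbf A;\mathbf Y|\mathbf B,F)-I(\mathbf A;\mathbf Z|\mathbf B,F)\big]+I(\mathbf A;\mathbf B|\mathbf Z,F). \tag{12}$$

Let $\lambda_A=\min p_A$ and $\lambda_B=\min p_B$, so that $\lambda=\lambda_A\lambda_B$. For any distribution $P_A$, we can write $p_A=\lambda_AP_A+(1-\lambda_A)P_A'$ with $P'_A$ a distribution. Since $\psi$ is concave and nonnegative,

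$$\psi(P_A\times1_b)\le\frac{\psi(p_A\times1_b)}{\lambda_A}\le\frac\alpha\lambda.$$

Lemma 6, applied given $(\mathbf B,F)$, therefore bounds the bracket in (12) by $n\alpha/\lambda$. Lemma 8, applied given $F$, bounds the last term. Hence $\Phi_T\le n(\alpha+\iota+\sqrt{2\iota})/\lambda$, and Lemma 7 gives (5).

Let $N$ be the number of input tuples. Lemma 7 also gives $R(T)\le\log N$, so $y:=\lambda R(T)\le(\log N)/N\le1/e$. If $\phi_T(p)<y^2/3$, then

$$\phi_T(p)+\sqrt{2\phi_T(p)}<y\Big(\frac1{3e}+\sqrt{2/3}\Big)<y,$$

which contradicts (5). Therefore

$$\sum_{i\in T}\frac{\lambda^2R_i^2}3\le\frac{y^2}3\le\phi_T(p).$$

Theorem 1(ii) now gives (6).

### B. Covert Rates of the Channel (7)

Here $\phi_{\{1\}}(p)=I(X_1;X_2|Z)$, which vanishes if either input is deterministic. Otherwise put

$$\pi=p_1(1)p_1(-1)p_2(1)p_2(-1)\le\tfrac1{16},\qquad \mu_i=\mathbb EX_i.$$

The mutual information of a $2\times2$ probability table is at most its $\chi^2$-divergence from the product of its marginals. That divergence equals the squared determinant divided by the product of the four marginal probabilities.

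Given $Z=z$, the table is proportional to $p_1(x_1)p_2(x_2)(1+tz(x_1+x_2))$. The normalization cancels, and we obtain

$$I(X_1;X_2|Z=z)\le\frac{(4t^2\pi)^2}{\pi\prod_{i=1}^2\big((1+tz\mu_i)^2-t^2\big)}\le\frac{t^4}{(1-2t)^2}\le4t^4.$$

By (2), $R_1\le4t^4$ on $C_{\rm cov}(Q_0)$, whatever $Q_0$ is.

### C. Wiretap Rates of the Channel (7)

Let $V_1,V_2$ be independent uniform signs, and let transmitter $i$ repeat $V_i$ for

$$m=\lceil4/t^2\rceil\le\frac{65}{16t^2}$$

channel uses. The quantities in Lemma 5 are

$$\Gamma_{\{1\}}=H(V_1|Z^m)-H(V_1|V_2,Z^m),\qquad\Gamma_{\{2\}}=\Gamma_{\{1,2\}}=H(V_2|Z^m). \tag{13}$$

The output $Z^m$ depends on the inputs only through $V_1+V_2$. Hence

$$H(V_i|Z^m)\ge H(V_i|V_1+V_2)=\tfrac12\log2.$$

Given $V_2$, the two values of $V_1$ produce i.i.d. outputs whose Bhattacharyya coefficient per letter is

$$\tfrac12\big(\sqrt{1+2t}+\sqrt{1-2t}\big)\le\sqrt{1-t^2}.$$

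Averaging the inequality $H_b(u)\le2\sqrt{u(1-u)}$ over the posterior of $V_1$ gives

$$H(V_1|V_2,Z^m)\le(1-t^2)^{m/2}\le e^{-2}.$$

All quantities in (13) are therefore at least $\frac12\log2-e^{-2}>0.21>mt^2/20$. Lemma 5 gives $(t^2/20,0)\in C_{\rm wsk}$. ∎

## VII. Proof of Theorem 3

### A. Converse

For every joint input distribution of $\mathcal E_q$, the terms containing $H(X_1+X_2)$ cancel, and

$$\psi(P)=\tfrac14\big[H(X_1)+H(X_2)-H(X_1,X_2)\big]=\tfrac14I(X_1;X_2). \tag{14}$$

So the channel is more capable, and $\phi_{\{1,2\}}=\psi=0$ on $\Pi$. Inequality (2) becomes (8), which proves (ii).

Put $c=\frac14\log q$. By (14) and Lemma 6, $\Phi_{\{1,2\}}\le nc$. Lemma 7 then gives $R_1+R_2\le c$ on $C_{\rm wsk}$. Together with (8), this proves the converse parts of (i) and (iii).

### B. Achievability

Both transmitters use the same linear code. This device goes back to Körner and Marton [17], and a lattice version is used for secrecy in [12].

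Let $m=2d$, and let $V_1,V_2$ be independent and uniform on $\mathbb F_q^d$. For vectors $g_1,\dots,g_m\in\mathbb F_q^d$, set $X_{i,j}=\langle g_j,V_i\rangle$.

*Charlie's uncertainty.* Fix his labels, and let $n_1,n_2,n_3$ count the positions showing $X_1$, $X_2$ and $X_1+X_2$. His observation is a linear function of $(V_1,V_2)$, so his conditional entropy is the logarithm of the size of its kernel.

Choose the $g_j$ independently and uniformly. We count the expected number of pairs $(a,b)$ in the kernel.

- The zero pair contributes $1$.
- Pairs with $a$, $b$ and $a+b$ all nonzero contribute at most $q^{2d}q^{-m}=1$.
- Pairs for which only the $l$-th of $a,b,a+b$ vanishes contribute at most $q^dq^{-(m-n_l)}=q^{n_l-d}$.

By Jensen's inequality, the expected logarithm of the kernel size is at most

$$\log5+\sum_{l=1}^3(n_l-d)^+\log q.$$

Each $n_l$ is binomial, with mean at most $d$ and variance at most $m/4$. Hence $\mathbb E(n_l-d)^+\le\sqrt m/2$. We can therefore fix $g_1,\dots,g_m$ such that

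$$H(V_1,V_2|Y^m)\le\xi_m:=\log5+\tfrac32\sqrt m\,\log q. \tag{15}$$

*Willie's information.* Given his labels, his observation is determined by $V_1+V_2$ and by the symbols $X_{1,j}$ at the positions where he sees both inputs. On average there are $m/4$ such positions. Moreover, $V_1+V_2$ is independent of $V_1$. The same holds with the transmitters exchanged, so

$$I(V_1,V_2;Z^m)\le\Big(d+\frac m4\Big)\log q,\qquad I(V_i;Z^m)\le\frac m4\log q\quad(i=1,2).$$

Combining these bounds with (15) gives

$$\Gamma_T\ge mc-\xi_m\qquad\text{for all nonempty }T\subseteq\{1,2\}. \tag{16}$$

Since $\xi_m=o(m)$, Lemma 5 proves (i).

*Detectability.* Under $Q^*$, given the label, every revealed field symbol is uniform, and on average one symbol is revealed per channel use. Under our code, the entropy of $Z^m$ given the labels equals $I(V_1,V_2;Z^m)$. Thus

$$D\big(P_{Z^m}\|(Q^*)^m\big)=m\log q-I(V_1,V_2;Z^m).$$

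By Lemma 6, (14) and (15),

$$I(V_1,V_2;Z^m)\ge I(V_1,V_2;Y^m)-mc\ge m\log q-\xi_m-mc.$$

The divergence is therefore at most $mc+\xi_m$.

Run the protocol of Lemma 5 on a fraction $\min\{1,\theta/(c+\xi_m/m)\}$ of the channel uses, and send fresh independent uniform symbols on the rest. The divergence rate is at most $\theta$. Letting $m\to\infty$ in (16) proves (iii). ∎

## VIII. Conclusion

On more capable MACs with a silent receiver, the time-shared WSK inner bound of [4], restricted to inputs inducing $Q_0$, is exactly the positive-rate covert key region. Protocols that give up covertness can do much better. On less noisy channels the improvement is at most of square-root order, and this order is attained. On more capable channels it can run from no key bit to an arbitrarily large rate.

We have not determined the covert region of general channels that are not more capable, nor the WSK region of a general less noisy channel. The constants at the scale $\sqrt n$ are a separate question, not treated here.

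## Appendix

### A. Proof of Lemma 5

We use random binning, as in [18]. Put $\Gamma_\emptyset=0$, choose a maximal set $S$ with $\Gamma_S=0$, and let $\mathcal A=S^c$. The transmitters in $S$ have $R_i=0$; they send their random inputs and nothing else. If $\mathcal A$ is empty, no key is needed.

For nonempty $T\subseteq\mathcal A$, the chain rule and independence give

$$
\begin{aligned}
&H(V_T|Z^m)-H(V_T|Y^m,V_{\mathcal A\setminus T})\\
&\qquad=\Gamma_{T\cup S}-\Gamma_S+I(V_S;Z^m|V_T)-I(V_S;Z^m)\ \ge\ \Gamma_{T\cup S}.
\end{aligned}
$$

The right side is at least $mR(T)$, and it is positive by maximality of $S$. Hence, for small $\gamma>0$, it exceeds $(1-\eta)mR(T)+2\gamma|T|$ for all such $T$.

Frank's separation theorem [19] states that if a supermodular set function lies below a submodular one, and both vanish at $\emptyset$, then some additive set function lies between them. It yields numbers $r_i\ge0$ with

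$$H(V_T|Y^m,V_{\mathcal A\setminus T})\le r(T)\le H(V_T|Z^m)-(1-\eta)mR(T)-2\gamma|T|. \tag{17}$$

The transmitters send $\ell=\lfloor n/m\rfloor$ independent blocks, followed by an initial segment of one further independent block. This gives the stated bound on $\tau_n$. The final segment is otherwise ignored.

Transmitter $i\in\mathcal A$ applies two independent uniformly random maps to $V_i^\ell$. They produce a public bit string of $\ell(r_i+\gamma)+O(1)$ nats and a key of $\ell(1-\eta)mR_i+O(1)$ nats.

By the Slepian–Wolf theorem for random binning [20], Charlie recovers $V_{\mathcal A}^\ell$ with vanishing average error provided that the total public rate of every nonempty $T\subseteq\mathcal A$ exceeds $H(V_T|Y^m,V_{\mathcal A\setminus T})$. This holds by (17).

For secrecy, let $B_i$ be the number of message–key pairs of transmitter $i$, and put $B(T)=\prod_{i\in T}B_i$. Two source tuples that agree exactly on the transmitters in $T$ have the same messages and keys with probability $1/B(\mathcal A\setminus T)$. By Jensen's inequality, the secrecy divergence in (1), averaged over the maps, is at most

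$$\mathbb E\log\Big(1+\sum_{\emptyset\ne T\subseteq\mathcal A}B(T)\,P(V_T^\ell|Z^{m\ell})\Big)\le\frac1s\sum_{\emptyset\ne T\subseteq\mathcal A}B(T)^s\big(\mathbb E\,P(V_T|Z^m)^s\big)^\ell$$

for every $s\in(0,1]$.

As $s\to0$, $-\frac1s\log\mathbb E\,P(V_T|Z^m)^s$ tends to $H(V_T|Z^m)$. By (17), the bound therefore decays exponentially for a small fixed $s$. Some choice of the maps makes both the error and the divergence vanish. ∎

### B. Proof of Lemma 6

By the chain rule and memorylessness,

$$I(\mathbf X;Y^j,Z_{j+1}^n)-I(\mathbf X;Y^{j-1},Z_j^n)=I(X_{\mathcal U,j};Y_j|U_j)-I(X_{\mathcal U,j};Z_j|U_j).$$

Given $U_j$, the channels at time $j$ are still $W_Y$ and $W_Z$. The right side is thus $\mathbb E\,\psi(P_{X_{\mathcal U,j}|U_j})$. Sum over $j$. ∎

### C. Proof of Lemma 7

Marginalizing the secrecy constraint to $(K_T,F,\mathbf Z)$ gives

$$\log M(T)\le H(K_T|F,\mathbf Z)+\delta-I(F;\mathbf Z).$$

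Fano's inequality gives

$$H(K_T|F,\mathbf Y,\mathbf X_{T^c})\le H_b(\varepsilon)+\varepsilon\log M(T).$$

It remains to bound the difference of these two conditional entropies by $\Phi_T$. By (P1) and (P2), that difference equals

$$
\begin{aligned}
&I(K_T;\mathbf Y|\mathbf X_{T^c},F)-I(K_T;\mathbf Z|F)\\
&\qquad=\Phi_T-I(\mathbf X_T;\mathbf Y|\mathbf X_{T^c},K_T,F)+I(\mathbf X_T;\mathbf Z|K_T,F).
\end{aligned}
$$

Finally,

$$I(\mathbf X_T;\mathbf Z|K_T,F)\le I(\mathbf X_T;\mathbf Z|\mathbf X_{T^c},K_T,F)\le I(\mathbf X_T;\mathbf Y|\mathbf X_{T^c},K_T,F).$$

The first inequality holds because $\mathbf X_T$ and $\mathbf X_{T^c}$ are independent given $(K_T,F)$. The second is Lemma 6 with $\psi\ge0$, applied given $(\mathbf X_{T^c},K_T,F)$. ∎

### D. Proof of Lemma 8

We compare $W$ with a kernel that factorizes. Related changes of measure are used for exact conditional information inequalities in [21].

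Discard the outputs that never occur. With probabilities computed under $p$, define, for $x=(a,b)$,

$$G(z|x)=\frac{P(z|a)P(z|b)}{P(z)},\qquad s(x)=\sum_zG(z|x),\qquad L(x)=\sum_zW(z|x)\log\frac{W(z|x)}{G(z|x)}.$$

Since $p$ has full support, $G>0$ wherever $W>0$. Also, $p(x)G(z|x)=P(z)P(a|z)P(b|z)$. It follows that

$$\sum_xp(x)s(x)=1,\qquad\sum_xp(x)L(x)=\iota.$$

The log-sum inequality gives $L\ge-\log s\ge1-s$. Thus $L+s-1$ is nonnegative with $p$-mean $\iota$, and so

$$L(x)\le\frac\iota\lambda+1-\min s. \tag{18}$$

The same inequality gives $D(p\|ps)\le\iota$. By Pinsker's inequality, $\sum_xp(x)|s(x)-1|\le\sqrt{2\iota}$. Since $\min s\le1\le\max s$,

$$\max s-\min s\le\frac{\sqrt{2\iota}}\lambda. \tag{19}$$

Now consider the distribution

$$\tilde P(\mathbf a,\mathbf b,\mathbf z)=\frac1\sigma\,P_{\mathbf A}(\mathbf a)P_{\mathbf B}(\mathbf b)\prod_jG(z_j|a_j,b_j).$$

Its normalizing constant satisfies $\sigma\le(\max s)^n$. For fixed $\mathbf z$ it factorizes in $\mathbf a$ and $\mathbf b$, so $\mathbf A$ and $\mathbf B$ are conditionally independent given $\mathbf Z$ under $\tilde P$. Hence

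$$I(\mathbf A;\mathbf B|\mathbf Z)\le D(P_{\mathbf{ABZ}}\|\tilde P)=\sum_j\mathbb E\,L(A_j,B_j)+\log\sigma\le n\,(\max L+\max s-1).$$

Apply (18) and (19). ∎

### E. Proof of Corollary 4

Write $\mathcal E_2$ as a pair of stochastic matrices, $W_Y$ of size $4\times6$ and $W_Z$ of size $4\times7$. For $0<\gamma<1/2$, let $N_\gamma$ flip the two inputs independently with probability $\gamma$. Put

$$\tilde W_Y=N_\gamma W_Y,\qquad\tilde W_Z=N_\gamma W_Z.$$

The transmitters can perform these flips themselves, so (8) holds for $(\tilde W_Y,\tilde W_Z)$.

Inequality (8) then holds for every pair $(W_Y',W_Z')$ satisfying

$$W_Y'=\tilde W_YA,\qquad\tilde W_Z=W_Z'B \tag{20}$$

with stochastic matrices $A,B$. Indeed, a protocol for $(W_Y',W_Z')$ can be run on $(\tilde W_Y,\tilde W_Z)$, with Charlie applying $A$ to each output. By data processing, $\delta$ and $\tau$ do not increase when $Q_0$ is replaced by $Q_0B$.

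We show that (20) holds near the pair

$$\Big(\tilde W_YA_0,\ \ \big[(1-\gamma)\tilde W_Z\ \big|\ \gamma I_4\big]\Big),\qquad A_0=(1-\gamma)I_6+\tfrac\gamma6\mathbf 1\mathbf 1^{\top}. \tag{21}$$

The columns of $W_Y$ span all four characters of $\mathbb F_2^2$, and $N_\gamma$ is invertible. So $\tilde W_Y$ has a right inverse $\tilde W_Y^+$. Write $W_Z'=[E\,|\,E']$ with $E'$ of size $4\times4$, and set

$$A=A_0+\tilde W_Y^+(W_Y'-\tilde W_YA_0),\qquad B=\begin{bmatrix}I_7\\ (E')^{-1}(\tilde W_Z-E)\end{bmatrix}.$$

These matrices satisfy (20), and their rows sum to one. At (21), $A$ equals $A_0$ and the lower block of $B$ equals $\tilde W_Z$. Both are strictly positive. Hence $A$ and $B$ are stochastic throughout a neighborhood of (21).

By (16), we can fix one block code for $\mathcal E_2$ with $\Gamma_T>0.24\,m\log2$ for all nonempty $T$. These strict inequalities persist under small changes of the channel. As $\gamma\to0$, the pair (21) tends to $\mathcal E_2$ with four unused outputs. For small $\gamma$, Lemma 5 therefore gives the stated WSK rates throughout a neighborhood of (21). The channels with all entries positive in a sufficiently small such neighborhood form the required open set. ∎
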